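\documentclass[aps,pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\square$}
\begin{document}

\title{Laplacian spectra of uncorrelated networks near the lower edge:\\ A short proof from a capped recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Laplacian of an infinite uncorrelated random network with a nonconstant degree of finite mean and minimum degree $q_m\ge1$. If $q_m=1$, we assume that there is a giant component. Samukhin, Dorogovtsev and Mendes found that $q_m$ fixes the lower spectral edge $\lambda_c$ and the type of the singularity there. We prove their laws for the integrated spectral density and the random walk autocorrelator, with their constants $\beta$ and $a$ in the exponents. For $q_m>2$ the edge is $q_m-2\sqrt{q_m-1}$, and minus the logarithm of the integrated density is of order $\exp(\beta/\sqrt{\lambda-\lambda_c})$. For $q_m=1,2$ the edge is zero, and the weight of $(0,\lambda)$ is $\exp[-(a+o(1))/\sqrt\lambda]$. The proof puts a cap on the usual tree recursion. This makes the recursion monotone, and the probability of reaching the cap bounds the integrated density. We do not derive pre-exponential factors; those proposed for $q_m=2$ turn out to be incorrect.
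\end{abstract}
\maketitle

\section{Introduction}
\label{intro}

Slow diffusion on a network is governed by the bottom of its Laplacian spectrum. In a sparse random network this part of the spectrum comes from rare subgraphs and forms a Lifshitz tail. Exhibiting such subgraphs bounds the tail from below. The upper bound is harder. On a lattice one cuts the system into boxes, but in a branching tree the boundary of a box is comparable to its volume.

Bray and Rodgers \cite{br88} predicted the tail for Erd\H{o}s--R\'enyi graphs. Samukhin, Dorogovtsev and Mendes \cite{sdm} treated general degree distributions and found that the minimum degree decides its form. They used a nonlinear integral equation with a Bessel kernel, approximate solutions of it, and their analytic continuation. Rigorous results have been less precise. For Erd\H{o}s--R\'enyi graphs the power $\lambda^{-1/2}$ in the exponent was proved below the percolation threshold by Khorunzhiy, Kirsch and M\"uller \cite{kkm}, and above it by Heydenreich, M\"uller and Terveer \cite{hmt}. The latter is the closest proof known to us. It extends return probability bounds of Piau \cite{piau} by means of anchored expansion \cite{virag} and an induced random walk, and then passes from the normalized Laplacian to the ordinary one. Its upper and lower constants do not match. Doubly exponential tails have been studied for the related Anderson model on a regular tree by Bapst and Semerjian \cite{bs}, whose upper bound includes a numerically checked step, and by Hoecker-Escuti and Schumacher \cite{hs}. Here we obtain all three tails of Ref.~\cite{sdm} from one elementary inequality.

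We first fix the notation, which mostly follows Ref.~\cite{sdm}. Let $\Pi(q)$, $q\ge1$, be the degree distribution, $\bar q$ its mean, and $q_m$ the smallest degree with $\Pi(q_m)>0$. The end of a random edge has $b$ further edges with probability $\Pi_1(b)=(b+1)\Pi(b+1)/\bar q$. The generating functions of $\Pi$ and $\Pi_1$ are $\varphi$ and $\varphi_1$, and $t_c$ is the least root of $\varphi_1(x)=x$ in $[0,1]$. We put
\[
k=q_m-1,\qquad p=\Pi_1(k).
\]
Let $\rho$ be the mean spectral measure of the Laplacian of the infinite network (Sec.~\ref{formulation}). The integrated density and the autocorrelator are
\[
\cN(\lambda)=\rho\big((0,\lambda)\big),\qquad \bar p_0(t)=\int e^{-\lambda t}\rho(d\lambda).
\]

\begin{theorem}
Assume $\bar q<\infty$ and $\Pi(q_m)<1$. If $q_m=1$, assume also $1<\varphi_1'(1)\le\infty$, the condition for a giant component. Let $\lambda_c$, $\beta$ and $a$ be as in Table~\ref{results}. Then the support of $\rho$ begins at $\lambda_c$, and $\rho(\{0\})=p_0^{\rm(eq)}:=\varphi(t_c)-t_c\varphi'(t_c)/2$. As $\lambda\downarrow\lambda_c$ and $t\to\infty$, the following hold.

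(i) If $q_m>2$, there are constants $d_1,d_2>0$ such that
\begin{gather}
\exp\big[-d_2e^{\beta/\sqrt{\lambda-\lambda_c}}\big]\le\cN(\lambda)\le\exp\big[-d_1e^{\beta/\sqrt{\lambda-\lambda_c}}\big],\label{tail3}\\
\bar p_0(t)=\exp\big[-\lambda_ct-(1+o(1))\beta^2t/\ln^2t\big].\label{auto3}
\end{gather}

(ii) If $q_m=1$ or $2$, then
\begin{gather}
\cN(\lambda)=\exp\big[-(a+o(1))/\sqrt\lambda\big],\label{tail12}\\
\bar p_0(t)-p_0^{\rm(eq)}=\exp\big[-(3+o(1))(a/2)^{2/3}t^{1/3}\big].\label{auto12}
\end{gather}
\end{theorem}

\begin{table}[h]
\caption{The edge and the tail constant, as found in Ref.~\cite{sdm}. In the last line, $t_s$ is the unique root of $x\varphi_1'(x)=\varphi_1(x)$ in $(0,1)$.}
\label{results}
\begin{tabular}{c|c|c}\hline
Minimum degree & Edge $\lambda_c$ & Tail constant\\\hline
$q_m>2$ & $\ q_m-2\sqrt{q_m-1}\ $ & $\beta=\pi k^{1/4}\ln k$\\[4pt]
$q_m=2$ & $0$ & $a=\pi\ln[\bar q/2\Pi(2)]=\pi\ln(1/p)$\\[4pt]
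$q_m=1$ & $0$ & $\ \displaystyle a=\int_{t_c}^{t_s}\frac{\varphi_1(x)-x\varphi_1'(x)}{x\varphi_1(x)}\sqrt{\frac{\ln\varphi_1'(x)}{\ln[\varphi_1(x)/x]}-1}\;dx$\\[10pt]\hline
\end{tabular}
\end{table}

These are the edge, tail and autocorrelator laws of Ref.~\cite{sdm}, without the finite second moment assumed there. We state them for the integrated density, since $\rho$ may have atoms. For $q_m>2$, that paper has an undetermined constant $d$ in place of our $d_1$ and $d_2$, and its prefactor is absorbed by any change of $d$. For $q_m\le2$ it also proposes power-law prefactors. Those for $q_m=2$ are false (Sec.~\ref{qm2}), and those for $q_m=1$ we do not decide. Its separate results on the off-diagonal propagator are not treated here.

The idea of the proof is as follows. On a finite tree, Gaussian elimination from the leaves counts the eigenvalues below $\lambda$ \cite{jt}. This elimination is the familiar resolvent recursion \cite{aat,sdm} at a real point of the spectrum, where its poles make it hard to control. We cap the recursion before it reaches a pole. It then becomes monotone and converges on every tree. Imposing zero boundary conditions wherever the cap is reached removes all the spectrum in $(0,\lambda)$. So $\cN(\lambda)$ is at most the concentration of these vertices, which we estimate by Markov's inequality.

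Section~\ref{formulation} defines the model. Section~\ref{main} proves the two basic inequalities and recovers the spectral upper bound of Ref.~\cite{hmt} in a few lines. Section~\ref{finite} computes the atom at zero, Sec.~\ref{tails} treats the three cases, and Sec.~\ref{summary} concludes. Three short calculations are left to the Appendices.

\section{Formulation of the problem}
\label{formulation}

As in Ref.~\cite{sdm}, the infinite network is the local limit of the configuration model. This is a random tree $T$ whose root $o$ has degree distribution $\Pi$, while every other vertex independently has $b$ children with probability $\Pi_1(b)$. The Laplacian $L$ is the self-adjoint operator on $\ell^2(T)$ with quadratic form
\[
\cE(f)=\sum_{\text{edges }uv}(f_u-f_v)^2,
\]
defined on all $f\in\ell^2(T)$ for which the sum is finite. We use real functions throughout. Angular brackets denote the average, and $\langle X;E\rangle$ is the average of $X$ times the indicator of $E$. The mean spectral measure is $\rho(I)=\langle[\mathbf 1_I(L)]_{oo}\rangle$. Thus $\bar p_0(t)$ is the mean return probability of the walk that crosses each edge at rate one.

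Deleting an edge splits $T$ into two \emph{branches}. The end of the deleted edge is the \emph{top} of its branch. A \emph{random branch} is a Galton--Watson tree with offspring law $\Pi_1$. Its number of vertices is denoted by $M$, and $\Pr(M<\infty)=t_c$. The definition of $\Pi_1$ gives, for any $F\ge0$,
\begin{equation}
\Big\langle\sum_{v\sim o}F(\text{the branches with tops $o$ and $v$})\Big\rangle=\bar q\,\big\langle F(\text{two independent random branches})\big\rangle.
\label{two}
\end{equation}

We also use the mass transport principle, which holds for this tree \cite{al}. If $F(T,u,v)$ is invariant under isomorphisms, and is nonnegative or absolutely summable on average, then
\begin{equation}
\Big\langle\sum_vF(T,o,v)\Big\rangle=\Big\langle\sum_vF(T,v,o)\Big\rangle.
\label{mtp}
\end{equation}
Call an object \emph{invariant} if it is constructed measurably from $T$ without reference to the root or to a labeling. For an invariant operator put $\tr A=\langle A_{oo}\rangle$. The next lemma is a standard property of von Neumann dimension, whose use for spectra of random graphs we borrow from Ref.~\cite{bsv}. Appendix~\ref{trace} contains a proof.

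\begin{lemma}\label{dim}
If $P$ and $Q$ are invariant orthogonal projections and $Q$ is almost surely injective on the range of $P$, then $\tr P\le\tr Q$.
\end{lemma}

\section{Main inequalities}
\label{main}

Fix $\lambda>0$ and a cap $c<1$. Let $G(y)=y/(1-y)$, with $G(-\infty)=-1$. We assign the value $y=-\infty$ to every branch and iterate
\begin{equation}
y^+=\min\Big\{c,\ \lambda+\sum_{i=1}^bG(y_i)\Big\}.
\label{rec}
\end{equation}
Here $y_1,\dots,y_b$ are the current values of the branches headed by the children of the top, and a superscript $+$ denotes the next iterate. Since $G$ is increasing, the iterates increase to a finite solution $y$ of Eq.~(\ref{rec}). For a random branch, given $b$, the $y_i$ are independent copies of the current iterate.

\begin{lemma}\label{upper}
The limiting value $y$ of a random branch satisfies $\cN(\lambda)\le\bar q\Pr(y=c)$.
\end{lemma}

\emph{Proof.} Mark a vertex if it is the top of some branch with $y=c$. By Eq.~(\ref{two}), $\Pr(o\text{ is marked})\le\bar q\Pr(y=c)$.

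Let $f$ have finite support and vanish at all marked vertices and at some vertex $r$. Root the tree at $r$. For $v\ne r$, let $u$ be its parent and $y_v$ the value of the branch below and including $v$. Then
\[
(f_v-f_u)^2\ge y_vf_v^2-G(y_v)f_u^2,
\]
because the difference is $[(1-y_v)f_v-f_u]^2/(1-y_v)$. Summing over $v$ gives
\begin{equation}
\cE(f)\ge\sum_{v\ne r}\Big[y_v-\sum_{i\text{ child of }v}G(y_i)\Big]f_v^2=\lambda\|f\|^2,
\label{hardy}
\end{equation}
since the bracket equals $\lambda$ at every unmarked vertex.

Now suppose that $f\ne0$ lies in the range of $P=\mathbf 1_{(0,\lambda)}(L)$ and vanishes at all marked vertices. Then $\cE(f)<\lambda\|f\|^2$, and we derive a contradiction. If $T$ is infinite, apply (\ref{hardy}) to $f$ cut off outside the ball of radius $n$ about $o$, with $r$ outside the ball. The edges $uv$ leaving the ball contribute $\sum f_u^2\le2\sum[f_v^2+(f_u-f_v)^2]$. Each outer end $v$ occurs once, so this tends to zero and $\cE(f)\ge\lambda\|f\|^2$. If $T$ is finite and has a marked vertex, take it as $r$. If $T$ is finite and has none, then $\cE(f)=\cE(f-f_r)\ge\lambda\|f-f_r\|^2\ge\lambda\|f\|^2$, because $f$ is orthogonal to constants.

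Thus restriction $Q$ to the marked vertices is injective on the range of $P$, and Lemma~\ref{dim} applies.\eop

The converse bound is Lifshitz's argument.

\begin{lemma}\label{lower}
In each infinite tree choose an invariant family of finite connected vertex sets, called traps, which are disjoint and mutually nonadjacent. Suppose that each trap supports a function with $\cE(f)<\lambda\|f\|^2$. Then $\cN(\lambda)\ge\langle1/|S|;\ o\text{ lies in a trap }S\rangle$.
\end{lemma}

\emph{Proof.} On each trap take the unique positive unit vector minimizing $\cE$, and let $P$ project onto the closed span of these vectors. By Eq.~(\ref{mtp}), $\tr P$ is the stated average. The traps are nonadjacent, so $\cE(f)<\lambda\|f\|^2$ for all $f\ne0$ in the span. On an infinite tree $L$ has no kernel. Hence $Q=\mathbf 1_{(0,\lambda)}(L)$ is injective on the span, and Lemma~\ref{dim} applies.\eop

To use Lemma~\ref{upper}, we bound the average of an increasing function of the iterates by induction. The bound passes to the limit by monotone convergence. For $q_m\le2$ we use the variables
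\[
\sigma=\sqrt\lambda,\qquad c=W\sigma,\qquad w=\max\{y/\sigma,-W_0\}\in[-W_0,W],
\]
where $W,W_0>0$ stay fixed as $\sigma\to0$. Initially $w=-W_0$. By Eq.~(\ref{rec}),
\begin{equation}
\text{either}\quad w^+=-W_0\quad\text{or}\quad w^+\le\sigma+\sum_{i=1}^bg(w_i),\qquad g(w)=\frac{w}{1-\sigma w}=w+\sigma w^2+O(\sigma^2).
\label{scaled}
\end{equation}

The simplest choice already gives the order of the tail. Take $W=W_0=1$ and $B=\langle e^{zw/\sigma}\rangle$. Since $g(w)\le w+2\sigma$ for small $\sigma$,
\[
B^+\le e^z\varphi_1(e^{2z}B)+e^{-z/\sigma}.
\]
When $\varphi_1'(1)>1$, there is $x\in(0,1)$ with $\varphi_1(x)<x$. Fix $z>0$ so small that $e^{2z}x<1$ and $e^z\varphi_1(e^{2z}x)<x$. For small $\sigma$ the bound $B\le x$ holds initially and is preserved. Hence
\begin{equation}
\cN(\lambda)\le\bar q\,e^{-z/\sqrt\lambda}.
\label{rough}
\end{equation}
For Poisson degrees (isolated vertices only add an atom at zero) this is the upper bound in Theorem~1.4 of Ref.~\cite{hmt}. The exact constants come from replacing $zw$ by better functions.

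\section{Contribution of finite connected components}
\label{finite}

The kernel of $L$ consists of the constants if $T$ is finite, and is trivial otherwise. So $\rho(\{0\})=\langle1/|T|;\,|T|<\infty\rangle$. The degrees of a finite tree satisfy $\sum_v(1-q_v/2)=1$. Equation~(\ref{mtp}) with $F(T,u,v)=(1-q_v/2)/|T|$ therefore gives
\[
\rho(\{0\})=\langle1-q_o/2;\,|T|<\infty\rangle=\sum_q\Pi(q)(1-q/2)t_c^q=p_0^{\rm(eq)}.
\]
For $q_m\ge2$ we have $t_c=0$, and there is no atom at zero.

\section{Spectral tails for various networks}
\label{tails}

It remains to prove Eqs.~(\ref{tail3}) and (\ref{tail12}). They locate the edge, since they show that $\cN(\lambda)$ is positive for $\lambda>\lambda_c$ and tends to zero as $\lambda\downarrow\lambda_c$. They also imply Eqs.~(\ref{auto3}) and (\ref{auto12}) (Appendix~\ref{laplace}).

One lower bound serves for all $q_m\ge2$. Here $0<p<1$. Write
\[
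\lambda=k+1-2\sqrt k\cos\theta,\qquad R=\lfloor\pi/\theta\rfloor,
\]
with $\theta>0$ small. Consider the connected components of the subgraph induced by the vertices of degree $q_m$. Take as traps those that are complete $k$-ary trees with $R$ levels. The function equal to $k^{-j/2}\sin[\pi j/(R+1)]$ on level $j=1,\dots,R$ is an eigenfunction of $L$ restricted to the trap. Its eigenvalue is $k+1-2\sqrt k\cos[\pi/(R+1)]<\lambda$. A trap has $k^R+1$ outside neighbors, and at most two of its vertices can serve as level one. By Eq.~(\ref{mtp}), the average in Lemma~\ref{lower} is at least half the probability that $o$ is such a vertex. Thus
\begin{equation}
\cN(\lambda)\ge\tfrac12\,\Pi(q_m)\,p^{\,k+k^2+\dots+k^{R-1}}(1-p)^{k^R+1}.
\label{regular}
\end{equation}

\subsection{Minimum degree $q_m>2$}
\label{qm3}

Since $\lambda-\lambda_c=4\sqrt k\sin^2(\theta/2)$, we have $k^{\pi/\theta}=\exp[\beta/\sqrt{\lambda-\lambda_c}+o(1)]$. So (\ref{regular}) is the lower bound in Eq.~(\ref{tail3}).

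For the upper bound, fix an integer $m\ge1$ and constants $\delta,J$, all independent of $\theta$, by
\[
p_m:=p^{1+k+\dots+k^{m-1}}\le\frac1{2ek^m},\qquad\delta=\frac{\sqrt k-4/3}{k},\qquad J=\frac{2(4k)^m}{\delta}.
\]
Let $\theta$ be small; in particular $\theta^2\le1/J$. In the variable $u=\sqrt k/(1-y)$, which starts at $0$, Eq.~(\ref{rec}) reads
\begin{equation}
\frac1{u^+}=\max\Big\{\frac1{u_*},\ 2\cos\theta-\frac1k\sum_{i\le k}u_i+\frac1k\sum_{i>k}(\sqrt k-u_i)\Big\},
\label{urec}
\end{equation}
where $u_*=\sqrt k/(1-c)$. We use the Pr\"ufer parametrization
\[
U(x)=\frac{\sin x\theta}{\sin(x+1)\theta},\qquad U'(x)=\frac{\theta\sin\theta}{\sin^2(x+1)\theta},\qquad\frac1{2\cos\theta-U(x)}=U(x+1).
\]
Choose the cap so that $u_*=U(x_*)$ with $x_*=\pi/\theta-J-1$. As $(\sin x)/x$ decreases on $(0,\pi)$,
\[
u_*=\frac{\sin(J+1)\theta}{\sin J\theta}\le1+\frac1J\le\frac43,\qquad U(J)\ge\frac J{J+1}.
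\]
Define $H$ on $[0,u_*]$ by $H(U(x))=k^x$. It has two properties.

\emph{(a) If $b=k$, then $H(u^+)\le\sum_iH(u_i)$.} The derivative $H'(U(x))$ is proportional to $k^x\sin^2(x+1)\theta$. The logarithmic derivative of this expression is $\ln k+2\theta\cot(x+1)\theta\ge\ln k-2/J>0$, so $H$ is convex. Write the mean of the $u_i$ as $U(x)$. Then $u^+\le U(x+1)$, and $H(u^+)\le kH(U(x))\le\sum_iH(u_i)$.

\emph{(b) If a vertex in generations $0,\dots,m-1$ of a branch has $b>k$, then $H(u)\le k^J$ at the top, from the $m$th iterate on.} Equation~(\ref{urec}) gives
\[
\frac1{u^+}-1\ge\frac1k\sum_{i\le k}(1-u_i)-\frac1J+\delta\,\mathbf 1_{b>k},
\]
and each $1-u_i\ge-1/J$. If $b>k$, the right side is at least $\delta/2$, so $1-u^+\ge\delta/(4k)$. If $b=k$ and some child has $1-u_i\ge D\ge4k/J$, it is at least $D/(2k)$, so $1-u^+\ge D/(4k)$. Start at a vertex with $b>k$ nearest to the top and move upward. At the top we get $1-u\ge\delta(4k)^{-m}=2/J$, whence $u\le U(J)$.

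Define $s>0$ by $\exp(sk^J)=1+1/(2k^m)$, and let $B_n=\langle e^{sH(u)}\rangle$ at the $n$th iterate. Generations $0,\dots,m-1$ all have $b=k$ with probability $p_m$. Applying (a) on this event and (b) off it, we obtain
\[
B_{n+m}\le p_m\,(B_n)^{k^m}+1+\frac1{2k^m}.
\]
The bound $B_n\le1+k^{-m}$ holds for $n=0$. It passes from $n$ to $n+m$ because $(1+k^{-m})^{k^m}\le e$. Lemma~\ref{upper} and Markov's inequality give
\[
\cN(\lambda)\le2\bar q\exp\big(-sk^{\pi/\theta-J-1}\big),
\]
which is the upper bound in Eq.~(\ref{tail3}).

\subsection{Minimum degree $q_m=2$}
\label{qm2}

Here $k=1$ and $\lambda\le\theta^2$, so (\ref{regular}) gives
\begin{equation}
\cN(\lambda)\ge\mathrm{const}\cdot e^{-a/\sqrt\lambda}.
\label{chain}
\end{equation}
This also rules out the density $\lambda^{-4/3}e^{-a/\sqrt\lambda}$ proposed in Ref.~\cite{sdm}, whose integral is only $O(\lambda^{1/6}e^{-a/\sqrt\lambda})$. By Appendix~\ref{laplace}, the accompanying factor $t^{1/18}$ in the autocorrelator fails as well.

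For the upper bound, fix $W>0$ and $0<\kappa<\ln(1/p)$, take $W_0=2W$, and put
\[
h(w)=\arctan w+\arctan W.
\]
This function is negative at $-2W$. It is also subadditive (Appendix~\ref{arctan}): for $b\ge1$ and $x,x_1,\dots,x_b\in[-2W,2W]$,
\begin{equation}
x\le\sum_ix_i\quad\Longrightarrow\quad h(x)\le\sum_ih(x_i).
\label{sub}
\end{equation}
For small $\sigma$ the numbers $x_i=\sigma+g(w_i)$ lie in this interval, and $h(x_i)=h(w_i)+\sigma+O(\sigma^2)$. As $b\ge1$, Eqs.~(\ref{scaled}) and (\ref{sub}) show that $B=\langle e^{\kappa h(w)/\sigma}\rangle$ satisfies
\[
B^+\le\varphi_1\big(e^{\kappa+O(\sigma)}B\big)+e^{\kappa h(-2W)/\sigma}.
\]
The last term tends to zero, and it is also the initial value of $B$. Since $\varphi_1(0)=0$ and $e^\kappa\varphi_1'(0)=e^\kappa p<1$, there is $\epsilon\in(0,e^{-\kappa})$ with $\varphi_1(e^\kappa\epsilon)<\epsilon$. For small $\sigma$, therefore, $B\le\epsilon$ at all iterates, and
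\[
\cN(\lambda)\le\bar q\exp\big[-2\kappa\arctan(W)/\sqrt\lambda\big].
\]
Letting $W\to\infty$ and $\kappa\uparrow\ln(1/p)$ completes the proof of Eq.~(\ref{tail12}) for $q_m=2$.

\subsection{Minimum degree $q_m=1$}
\label{qm1}

Now the relevant subgraphs are chains carrying finite side branches \cite{sdm}. Let
\[
\Theta(z)=\langle e^{zM};M<\infty\rangle,\qquad V(z)=-\ln\big[e^z\varphi_1'(\Theta(z))\big].
\]
The ratio $x\varphi_1'(x)/\varphi_1(x)$ increases strictly from $0$ to $\varphi_1'(1)>1$, and equals $1$ at $t_s<1$. Hence $\ln[x/\varphi_1(x)]$ increases up to $t_s$, where it has a value $z_s>0$, and then decreases to $0$ at $x=1$. Iteration over the height of a branch shows that $\Theta(z)$ is the least positive root of $x=e^z\varphi_1(x)$. So $\Theta$ maps $[0,z_s]$ onto $[t_c,t_s]$, with inverse $z=\ln[x/\varphi_1(x)]$. It follows that $V$ decreases continuously and strictly from a finite value to $V(z_s)=0$, and is smooth on $[0,z_s)$.

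Let $\zeta:(0,\infty)\to(0,z_s)$ be the decreasing inverse of $z\mapsto\sqrt{V(z)/z}$. The substitution $x=\Theta(z)$ in Table~\ref{results} gives
\begin{equation}
a=\int_0^{z_s}\sqrt{V(z)/z}\,dz=\int_0^\infty\zeta(w)\,dw=2\int_0^{\sqrt{z_s}}\sqrt{V(x^2)}\,dx.
\label{a}
\end{equation}

\emph{Upper bound.} Fix $0<\eta<W$ and take $W_0=\eta$. On $[-\eta,W]$ put
\[
z(w)=\zeta(w+3\eta),\qquad h(w)=\int_0^wz(x)\,dx,\qquad\Phi=e^{h(w)/\sigma}.
\]
The values of $z(w)$ fill an interval $[z_{\min},z_{\max}]\subset(0,z_s)$, and
\begin{equation}
V(z(w))-z(w)w^2=z(w)(6\eta w+9\eta^2)\ge3\eta^2z_{\min}.
\label{slack}
\end{equation}
The function $h$ is increasing and concave. Unless $w^+=-\eta$, Eq.~(\ref{scaled}) therefore gives, for every $x\in[-\eta,W]$,
\begin{equation}
h(w^+)\le h(x)+z(x)\Big[\sigma+\sum_ig(w_i)-x\Big].
\label{tangent}
\end{equation}

Call a branch \emph{light} if $M\le m$ and \emph{heavy} otherwise, where $m$ is a constant chosen below. For light branches, induction on $M$ gives $y\le\lambda M+O(\lambda^2)$. So for small $\sigma$ they do not reach the cap, and $g(w)\le\sigma M(1+o(1))$. We show that
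\[
B=\langle\Phi;M>m\rangle\le\epsilon
\]
at all iterates, for suitable $\epsilon\in(0,1)$ and $m$ and all small $\sigma$. The initial value of $B$, and the contribution of $w^+=-\eta$ to $B^+$, are at most $e^{h(-\eta)/\sigma}=o(1)$. Assume $B\le\epsilon$. There are two further contributions to $B^+$.

If all children are light, use (\ref{tangent}) with $x=0$. Since $z(0)<z_{\max}$, we get $\Phi^+\le e^{z_{\max}M}$ for small $\sigma$. This contributes at most
\[
\epsilon_m=\langle e^{z_{\max}M};\,m<M<\infty\rangle,
\]
which tends to zero as $m\to\infty$ because $\Theta(z_{\max})<\infty$.

Otherwise, pick a heavy child $i$ whose $w_i$ is largest among the heavy children. Use (\ref{tangent}) with $x=w_i$, and write $z=z(x)$:
\begin{equation}
\Phi^+\le\Phi_i\,e^{z(1+x^2)+o(1)}\prod_{j\ne i}e^{zg(w_j)/\sigma}.
\label{heavy}
\end{equation}
Each child $j\ne i$ is light or has $w_j\le x$. For $0\le w\le x$ we have $zw\le h(w)$. For $w<0$ we have $zw\le\alpha h(w)$, where $\alpha=z_{\min}/z_{\max}$. So $e^{zg(w)/\sigma}\le C(\Phi+\Phi^\alpha)$ whenever $w\le x$, with $C=e^{2z_sW^2}$. By Jensen's inequality, uniformly in $x$,
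\[
\big\langle e^{zg(w)/\sigma};\ M\le m\text{ or }w\le x\big\rangle\le\Theta(z)+2C\epsilon^\alpha+o(1).
\]
Average (\ref{heavy}) over the other children, then sum over $i$ and $b$ using $\sum_bb\,\Pi_1(b)A^{b-1}=\varphi_1'(A)$. This contribution is at most $B$ times
\begin{equation}
\sup_x\ e^{z(1+x^2)+o(1)}\,\varphi_1'\big(\Theta(z)+2C\epsilon^\alpha+o(1)\big).
\label{factor}
\end{equation}
Without $\epsilon$ and the $o(1)$ terms, (\ref{factor}) is $\sup_xe^{zx^2-V(z)}<1$ by (\ref{slack}). Also $\Theta\le t_s<1$, and $\varphi_1'$ is uniformly continuous on compact subsets of $[0,1)$. Hence there are $\epsilon$ and $\gamma<1$, independent of $m$, such that for each $m$ the factor (\ref{factor}) is at most $\gamma$ once $\sigma$ is small. Choose $m$ with $\epsilon_m<(1-\gamma)\epsilon$. Then $B^+\le\gamma\epsilon+\epsilon_m+o(1)\le\epsilon$, as required.

Lemma~\ref{upper} now gives $\cN(\lambda)\le\bar q\,e^{-h(W)/\sqrt\lambda}$ for small $\lambda$. By Eq.~(\ref{a}), $h(W)\to a$ as $\eta\to0$ and $W\to\infty$.

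\emph{Lower bound.} We use Cram\'er's change of measure along a dangling chain. Fix $0<r<\sqrt{z_s}$. Let $F$ solve $F'=\sqrt{V(F^2)}$, $F(0)=0$, up to the time $\ell$ at which $F(\ell)=r$. Changing variables and integrating by parts,
\[
K:=\int_0^\ell F'^2=\int_0^\ell V(F^2)=\int_0^r\sqrt{V(x^2)}\,dx,\qquad Z:=-\int_0^\ell F^2V'(F^2)=K-r\sqrt{V(r^2)}.
\]
Both are positive and tend to $a/2$ as $r\uparrow\sqrt{z_s}$. Fix $0<\epsilon<Z/2$ and define a large scale $s$ by $\lambda s^2=K/(Z-2\epsilon)$. Put $n=\lfloor\ell s\rfloor$, $f_j=F(j/s)$ and $z_j=f_j^2$.

In a finite branch, consider a path $v_1,\dots,v_{n+1}$ from the top to a childless vertex. For $j\le n$, let $m_j$ count $v_j$ and all vertices in its side branches. In a random branch the expected number of such paths with given $m_1,\dots,m_n$ is $\Pi_1(0)\prod_j\mu(m_j)$, where
\[
\mu(m)=\sum_bb\,\Pi_1(b)\Pr(1+M_1+\dots+M_{b-1}=m),\qquad\sum_m\mu(m)e^{zm}=e^{-V(z)},
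\]
and the $M_i$ are independent copies of $M$. Call the path \emph{typical} if
\[
\Big|\sum_jz_jm_j-Zs\Big|\le\epsilon s,\qquad1+\sum_jm_j\le s^2.
\]
Under the product of the probability laws $\mu(m_j)e^{z_jm_j+V(z_j)}$, the $m_j$ have uniformly bounded means $-V'(z_j)$ and variances $-V''(z_j)$. By Chebyshev's inequality, both conditions then hold with probability tending to one. Since $\sum_jV(z_j)=Ks+O(1)$, the expected number of typical paths is at least $e^{-(K+Z+\epsilon+o(1))s}$.

Call a branch \emph{slow} if it has at most $s^2$ vertices and supports a function with $\cE(f)<\lambda\|f\|^2$, the edge above its top included. A branch with a typical path is slow when $s$ is large. Indeed, put $f=f_j$ on $v_j$ and its side branches, and $f=f_n$ on $v_{n+1}$. Then
\[
\cE(f)=\sum_{j=1}^n(f_j-f_{j-1})^2=\frac{K+o(1)}s,\qquad\|f\|^2\ge(Z-\epsilon)s.
\]
No branch has more than $s^2$ typical paths. So $\Pr(\text{slow})\ge s^{-2}e^{-(K+Z+\epsilon+o(1))s}$.

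Two finite branches of an infinite tree are either nested, or disjoint and nonadjacent, as one sees by rooting the tree outside both. The maximal slow branches can therefore serve as traps. A vertex of an infinite tree is the top of at most one finite branch. Lemma~\ref{lower} and Eq.~(\ref{two}) thus give $\cN(\lambda)\ge s^{-2}\bar q(1-t_c)\Pr(\text{slow})$, and
\[
\limsup_{\lambda\to0}\big[-\sqrt\lambda\ln\cN(\lambda)\big]\le(K+Z+\epsilon)\sqrt{K/(Z-2\epsilon)}.
\]
The right side tends to $a$ as $\epsilon\to0$ and $r\uparrow\sqrt{z_s}$. This proves Eq.~(\ref{tail12}) for $q_m=1$, and with it the theorem.\eop

\section{Summary, discussion, and conclusions}
\label{summary}

Each upper bound took the same three steps.
\begin{itemize}
\item[(i)] Cap the recursion, so that $\cN(\lambda)\le\bar q\Pr(y=c)$.
\item[(ii)] Find one exponential moment that stays bounded under iteration.
\item[(iii)] Apply Markov's inequality at the cap.
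\end{itemize}
The argument stays on the real axis and solves no integral equation. It needs no isoperimetric or random walk estimates; the autocorrelator is a consequence of the spectral bound.

The proof also shows why hubs do not change the type of the singularity. For $q_m>2$ it uses only whether a degree exceeds $q_m$. For $q_m\le2$ the estimates involve $\varphi_1$ only at arguments bounded away from $1$, where it is smooth however heavy the tail of $\Pi$ may be.

We have not determined whether $-e^{-\beta/\sqrt{\lambda-\lambda_c}}\ln\cN(\lambda)$ converges for $q_m>2$, nor the true prefactors for $q_m\le2$. Reference~\cite{hmt} asks for the exact constant multiplying $t^{1/3}$ for the discrete-time walk. Equation~(\ref{auto12}) answers the analogous question for the walk generated by $L$ on $T$, but not that question itself.

\appendix

\section{Comparison of traces}
\label{trace}

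For uniformly bounded invariant operators, Eq.~(\ref{mtp}) with $F=A_{uv}B_{vu}$ gives $\tr AB=\tr BA$. The sums converge absolutely by the Cauchy--Schwarz inequality. Hence $\tr(PQP)^j=\tr(QPQ)^j$ for $j\ge1$, and
\[
\tr[1-(1-PQP)^n]=\tr[1-(1-QPQ)^n]\le\tr Q.
\]
As $n\to\infty$, the operator on the left increases to the projection onto $(\ker PQP)^\perp$. If $Q$ is injective on the range of $P$, then $\ker PQP=\ker QP=\ker P$. The limiting projection is then $P$, which proves Lemma~\ref{dim}.

\section{Subadditivity of the shifted arctangent}
\label{arctan}

To prove (\ref{sub}), first lower the $x_i$ within $[-2W,2W]$ until their sum is $x$. Then merge them two at a time, choosing terms of opposite signs whenever possible. All the resulting numbers stay in the interval, so it suffices to treat $b=2$.

Arrange $x_1,x_2,-x$ as $\xi_1\le\xi_2\le\xi_3$. Their sum is zero, and we need $\sum_j\arctan\xi_j\ge-\arctan W$. If $\xi_2\ge0$, this sum is nonnegative, because $\arctan$ is subadditive on $[0,\infty)$. If $\xi_2<0$, then $|\xi_1|\le\xi_3$ and $|\xi_2|\le\xi_3/2\le W$, which gives the claim.

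\section{From the spectral tail to the autocorrelator}
\label{laplace}

For $q_m>2$ and $\lambda>\lambda_c$,
\[
e^{-\lambda t}\cN(\lambda)\le\bar p_0(t)\le e^{-\lambda_ct}\cN(\lambda)+e^{-\lambda t}.
\]
On the right take $\lambda-\lambda_c=\beta^2/\ln^2t$, so that $\cN(\lambda)\le e^{-d_1t}$. On the left take $\lambda-\lambda_c=\beta^2/[(1-\epsilon)\ln t]^2$, so that $\cN(\lambda)\ge\exp(-d_2t^{1-\epsilon})$. Since $\epsilon>0$ is arbitrary, Eq.~(\ref{auto3}) follows.

For $q_m\le2$,
\begin{equation}
\bar p_0(t)-p_0^{\rm(eq)}=t\int_0^\infty e^{-\lambda t}\cN(\lambda)\,d\lambda.
\label{parts}
\end{equation}
The minimum of $\lambda t+a/\sqrt\lambda$ is $3(a/2)^{2/3}t^{1/3}$, attained at $\lambda_t=(a/2t)^{2/3}$. The expression (\ref{parts}) is at least $e^{-\lambda_tt}\cN(\lambda_t)$. For any $0<a'<a$ we have $\cN(\lambda)\le e^{-a'/\sqrt\lambda}$ on some interval $(0,\lambda_0]$. So (\ref{parts}) is at most $t\lambda_0\exp[-3(a'/2)^{2/3}t^{1/3}]+e^{-\lambda_0t}$. This proves Eq.~(\ref{auto12}).

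Finally, for $|\lambda-\lambda_t|\le t^{-5/6}$ the function $\lambda t+a/\sqrt\lambda$ exceeds its minimum by $O(1)$. When $q_m=2$, Eqs.~(\ref{chain}) and (\ref{parts}) therefore give $\bar p_0(t)\ge\mathrm{const}\cdot t^{1/6}\exp[-3(a/2)^{2/3}t^{1/3}]$, which excludes a prefactor $t^{1/18}$.

\end{document}
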